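\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{bm}

\newcommand{\sss}{\bm{S}}
\newcommand{\ww}{\bm{W}}
\newcommand{\hh}{\bm{H}}
\newcommand{\rr}{\bm{R}}
\newcommand{\xx}{\bm{x}}
\newcommand{\s}{\bm{\Sigma}}
\newcommand{\tth}{\bm{\Theta}}
\newcommand{\cp}{\mathbb{C}^+}
\newcommand{\opa}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\proof}{\noindent{\bf Proof.}\quad}
\newcommand{\qed}{\hbox{\rule[-2pt]{3pt}{6pt}}}
\newcommand{\dlim}{\stackrel{d}{\rightarrow}}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Counting Eigenvalues of Wishart Distribution under Arbitrary Dispersion of Population Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an error of order one, the distribution of the number of eigenvalues of a real Wishart matrix that exceed a given level. The number is the sum of its Mar\v{c}enko--Pastur prediction, a normal variable with an explicit variance, and a remainder with an exponential tail. The constants are absolute: nothing is assumed on the dimension, the degrees of freedom, the population eigenvalues or the level. Thus the Mar\v{c}enko--Pastur law is always correct to within a bounded number of eigenvalues in the mean, and to within a logarithmic number uniformly in the level. We also obtain a necessary and sufficient condition for asymptotic normality, and a finite sample theorem on the exact separation of two blocks of eigenvalues which reaches the known critical scales with no logarithmic loss.
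\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that $\sss=(s_{ij})$ has the Wishart distribution $\ww_p(n,\s)$, where $n<p$ is allowed. We write $\lambda_1\ge\cdots\ge\lambda_p>0$ and $l_1\ge\cdots\ge l_p\ge0$ for the eigenvalues of $\s$ and $\sss$. This paper is concerned with
$$
N(t)=\#\{j:\ l_j>t\},\qquad t>0 .
$$
Since $l_m>t$ is equivalent to $N(t)\ge m$, the distribution of $N(t)$ governs every test based on a single sample eigenvalue and every cut-off rule for principal components.

Each of the usual approximations to this distribution presupposes a pattern of population eigenvalues. Large sample theory needs their multiplicities. Sheena and Takemura (2007) let two blocks of them be infinitely dispersed, and examined by simulation how much dispersion is really needed. High-dimensional theory replaces $N(t)$ by the number $M(t)$ predicted by the law of Mar\v{c}enko and Pastur (1967), and its precise results require a regular spectrum. Our aim is a description that is valid whatever the dispersion may be. The basic theorem states that
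\begin{equation}
\label{eq:main}
N(t)=M(t)+\frac1\pi\sqrt{\log(1+K(t))}\,Z+\mathcal{E},\qquad E\exp(|\mathcal{E}|/C)\le2,
\end{equation}
for all $n,p,\s$ and $t$. Here $Z$ is standard normal, $K(t)\le2\min(n,p)$ is an explicit function, and $C$ is an absolute constant. We then consider three problems.

The first problem is exact separation: when is $N(t)$ equal, with no error at all, to the number of population eigenvalues above a cut-off? We bound the probability of failure by $C\exp(-c/\sqrt J)$, where $J$ is an explicit rational function of the population eigenvalues. The proof is a maximum principle in the space of population eigenvalues. The infinite dispersion limit of Sheena and Takemura (2007) supplies the boundary values.

The second problem is normal approximation. We show that $N(t)$ is asymptotically normal if and only if $K(t)\to\infty$, and we derive a central limit theorem for a single sample eigenvalue.

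The third problem is simultaneous inference. We show that $\sup_t|N(t)-M(t)|$ is at most of the order $\log\min(n,p)$. This gives a confidence region for $(\lambda_1,\ldots,\lambda_p)$ with no condition on $\s$.

The closest earlier results are as follows. Bai and Silverstein (1998, 1999) proved exact separation for gaps of fixed width, when $\s$ is bounded and $p/n$ converges. Knowles and Yin (2017) located the sample eigenvalues on their natural scale, up to a factor $n^\epsilon$, under boundedness and regularity conditions. Recent extensions concern general ratios $p/n$ (Jing et al.\ (2025)) and dependent coordinates at a regular edge (Chen and Lyu (2026)). The bounds of Bandeira et al.\ (2023) allow any $\s$, but are on a coarser scale. A bounded error in the mean and asymptotic normality were proved for complex data with $\s=\bm I$ by G\"otze and Tikhomirov (2005) and Su (2006). For Wigner matrices and $\beta$-ensembles see Gustavsson (2005), O'Rourke (2010) and Bourgade et al.\ (2022). For Dyson's Brownian motion, Huang and Landon (2019) allow general initial data, with an error of a power of the logarithm. Several of these works cover non-normal data, which we do not. On the other hand we need neither boundedness nor regularity, and we lose no logarithm. Our constants are not evaluated numerically.

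Section \ref{sec:basic} contains the notation and the proof of (\ref{eq:main}). The three problems are treated in Sections \ref{subsec:sep}, \ref{subsec:clt} and \ref{subsec:region}.

\section{Distribution of the Number of Sample Eigenvalues above a Level}
\label{sec:basic}

The letters $C,c$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are also absolute. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $\cp$ for the open upper half plane. Put $\theta_j=1/\lambda_j$, $\tth=\diag(\theta_1,\ldots,\theta_p)$ and
$$
\varphi(x)=\frac nx+\sum_{j=1}^p\frac1{\theta_j-x}.
$$
The Mar\v{c}enko--Pastur measure $\mu$ is the measure of mass $n$ on $[0,\infty)$ such that, for $\im z<0$, $u(z)=\int(z-x)^{-1}\mu(dx)$ is the unique solution of $\varphi(u)=z$ in $\cp$. The function $u$ extends continuously to $t>0$. On $(0,\infty)$ the measure $\mu$ has the density $\im u(t)/\pi$ and the mass $\min(n,p)$. See Silverstein and Choi (1995). We define
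$$
M(t)=\mu((t,\infty)),\qquad K(t)=(\im u(t))^2\,|\varphi'(u(t))| .
$$

Both functions are easily computed. If there are $d$ distinct $\theta_j$'s, the equation $\varphi(x)=t$ has $d+1$ roots, with an odd number of them between any two consecutive $\theta_j$'s. The two spare roots are conjugate or lie in a common interval of continuity of $\varphi$. Hence there is exactly one root such that
\begin{equation}
\label{eq:root}
x\in\cp,\qquad\mbox{or}\qquad x\in\mathbb R\ \mbox{ and }\ \varphi'(x)\le0 .
\end{equation}
This root is $u=u(t)$, because $\im\varphi(u(z))<0$ means $\sum_j|\theta_j-u(z)|^{-2}<n|u(z)|^{-2}$. For a non-real $u(t)$ these two quantities are equal, whence $K(t)\le2\min(n,p)$. Moreover
\begin{equation}
\label{eq:M}
\pi M(t)=\im\Bigl(n\log u-\sum_{j=1}^p\log(\theta_j-u)-tu\Bigr),
\end{equation}
with $\arg u\in[0,\pi]$ and $\arg(\theta_j-u)\in[-\pi,0]$. Indeed, with $z$ in place of $t$ the bracket has the derivative $-u(z)$, and both sides vanish for large $t$.

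The following is the basic result of the paper.

\begin{theorem}
\label{th:main}
There is an absolute constant $C$ such that, for all $n,p\ge1$, all positive definite $\s$ and all $t>0$, the representation (\ref{eq:main}) holds with a standard normal variable $Z$ defined on an extension of the probability space. In particular
$$
|EN(t)-M(t)|\le C,\qquad
\Bigl|\sqrt{{\rm Var}\,N(t)}-\frac1\pi\sqrt{\log(1+K(t))}\Bigr|\le C .
$$
\end{theorem}

The variables $Z$ and $\mathcal E$ are not claimed to be independent. An error of order one is unavoidable. For $\s=\bm I$ and $t$ at the upper edge of $\mu$ we have $M(t)=K(t)=0$, while $EN(t)$ tends to about $0.17$ when $p$ and $n$ grow proportionally (Johnstone (2017)).

We may assume that $\s$ is diagonal and, replacing $\s$ by $\s/t$, that $t=1$. By the law of inertia, $N=N(1)$ is then the number of negative eigenvalues of $\hh_n$, where
$$
\hh_j=\tth-\xx_1\xx_1^\top-\cdots-\xx_j\xx_j^\top
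$$
and the $\xx_j$'s are independent $N_p(\bm0,\bm I)$ vectors. We reveal these vectors one at a time, and after each step we recompute the Mar\v{c}enko--Pastur prediction of the final spectrum. Rank one steps and characteristic curves already appear in Mar\v{c}enko and Pastur (1967). Martingale estimates along characteristics are used by Huang and Landon (2019) and von Soosten and Warzel (2019), and maps of the form of $\psi$ below are studied by Biane (1997). The point here is that the variances of the successive revisions have a bounded sum for every $\s$.

We often use the fact that a Stieltjes transform $S(w)=\int(b-w)^{-1}\sigma(db)$ of a finite positive measure satisfies
\begin{equation}
\label{eq:ward}
|S^{(a)}(w)|\le a!\,\frac{\im S(w)}{(\im w)^a},\qquad w\in\cp,\ a\ge1 .
\end{equation}
For a real symmetric $p\times p$ matrix $\hh$ and an integer $h\ge0$, put
$$
G(w)=\tr(\hh-w)^{-1},\qquad F(w)=\frac1{1-G(w)},\qquad \psi(w)=w-hF(w).
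$$
The real rational function $F$ maps $\cp$ into itself and tends to 1 at infinity. Therefore $F(w)=1+\int(b-w)^{-1}\nu(db)$ for a finite positive measure $\nu$. Let $z\in\cp$ and $y=\im z$. The map $w\mapsto z+hF(w)$ sends $\{\im w>y/2\}$ into a compact subset of itself. Hence $\psi(\zeta)=z$ has a unique solution $\zeta\in\cp$, which is holomorphic in $z$. Our prediction is
$$
g=g(z;\hh,h)=G(\zeta).
$$
As a function of $z$ it maps $\cp$ into itself, and $iy\,g(iy)\to-p$ as $y\to\infty$. It is therefore the Stieltjes transform of a measure of mass $p$. For $h=0$ it equals $G$. We use the notation
$$
f=F(\zeta),\qquad \eta=\im\zeta,\qquad k=y\im g,\qquad \delta=|f|/\eta,\qquad \omega=k\delta^2 .
$$
Directly from the definitions,
\begin{equation}
\label{eq:basic}
\eta=y+h\im f,\qquad \im f=|f|^2\im g,\qquad
\delta\le\frac1{\eta\im g}\le\frac1k,\qquad \omega=\frac{y\im f}{\eta^2}.
\end{equation}

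The first lemma takes the place of the usual regularity conditions.

\begin{lem}
\label{lem:stab}
We have $\re\psi'(\zeta)\ge y/\eta$ and $|\psi'(\zeta)|\le2$. For $|w-\zeta|\le\eta/2$,
$$
\eta|F''(w)|+\eta^2\int\frac{\nu(db)}{|b-w|^4}\le C|\psi'(\zeta)|\frac{\im f}{\eta},
\qquad
|\psi''(w)|\le C\frac{|\psi'(\zeta)|}{\eta}.
$$
\end{lem}
\proof
Let $r=1/(b-\zeta)$, so that $r-\bar r=2i\eta|r|^2$ and $\int|r|^2d\nu=\im f/\eta$. Put
$$
D=\int(|r|^2-r^2)\,d\nu=-2i\eta\int r|r|^2d\nu .
$$
Then $\re D=2\eta^2\int|r|^4d\nu\ge0$, $|D|\le2\im f/\eta$ and $\psi'(\zeta)=y/\eta+hD$. This gives the first two claims, and also $h|D|\le|\psi'(\zeta)|$. Hence
$$
\eta|D|=y|D|+h|D|\im f\le3|\psi'(\zeta)|\im f .
$$
From $r^3=r|r|^2+2i\eta r^2|r|^2$ we get $\eta|F''(\zeta)|\le3|D|$. On the disc $|b-w|\ge|b-\zeta|/2$, so that $\eta^2\int|b-w|^{-4}d\nu\le8|D|$ and $\eta^2|F'''(w)|\le48|D|$. This proves the third claim. The last one follows from $\psi''=-hF''$ and $h\im f\le\eta$.\hfill\qed

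\bigskip
The second lemma shows that the prediction is nearly a martingale.

\begin{lem}
\label{lem:step}
Let $h\ge1$, $\xx\sim N_p(\bm0,\bm I)$ and
$$
\Delta=y\{g(z;\hh-\xx\xx^\top,h-1)-g(z;\hh,h)\}.
$$
There is an absolute constant $k_0\ge1$ such that, if $k\ge k_0$, then
$$
|\Delta|\le C,\qquad |E\Delta|+E|\Delta|^2\le C\omega .
$$
\end{lem}
\proof
Define the following functions of $w\in\cp$:
$$
Q=\xx^\top(\hh-w)^{-1}\xx,\qquad \xi=F(Q-G),\qquad
\varepsilon=\frac{\xi'}{1-\xi}=\frac{Q'}{1-Q}-\frac{F'}F,\qquad
\chi=\frac{y\,\varepsilon}{\psi'(\zeta)} .
$$
By (\ref{eq:ward}), both $|Q'/(1-Q)|$ and $|F'/F|$ are at most $1/\im w$. Thus on the disc $|w-\zeta|\le\eta/2$ we have $|\chi|\le4$, $|F|\le C|f|$ and $\im G\le C\im g$. Let $U\le4$ be the maximum of $|\chi|$ over $|w-\zeta|\le\eta/4$.

We first estimate the moments of $\chi$. In an eigenbasis of $\hh$, with eigenvalues $\gamma_a$, we have $\xi=\sum_ac_a(w)(x_a^2-1)$, where $c_a(w)=F(w)/(\gamma_a-w)$. Furthermore
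$$
\sum_ac_a(w_1)c_a(w_2)=\frac{F(w_1)-F(w_2)}{w_1-w_2}=\int\frac{\nu(db)}{(b-w_1)(b-w_2)} .
$$
Consequently, on the larger disc,
$$
E|\xi|^2=\frac{2\im F}{\im w}\le C\delta,\qquad
E|\xi'|^2=2\int\frac{\nu(db)}{|b-w|^4},\qquad E\xi\xi'=F'' .
$$
Since $\xi$ is a Gaussian quadratic form, $E|\xi|^4\le C\delta^2\le C\omega$. By Lemma \ref{lem:stab},
$$
E|\chi(w)|^2\le\frac{4y^2E|\xi'|^2}{|\psi'(\zeta)|^2}+16P(|\xi|>1/2)\le C\omega ,
$$
and Cauchy's formula transfers this bound to $U$. Using also $\varepsilon=\xi'+\xi\xi'+\xi^2\varepsilon$, we obtain
\begin{equation}
\label{eq:chi}
EU^2\le C\omega,\qquad
|E\chi(\zeta)|\le\frac{y|F''(\zeta)|}{|\psi'(\zeta)|}+C\delta\sqrt\omega\le C\omega .
\end{equation}

Next we compare $\Delta$ with $\chi(\zeta)$ for a fixed $\xx$. The function $G$ of the new matrix is
$$
\widehat G=G+Q'/(1-Q)=G+FG'+\varepsilon .
$$
The new point $\widehat\zeta$ is the unique solution in $\cp$ of $(w-z)(1-\widehat G(w))=h-1$. Multiply this equation by $F$ and substitute $w=\psi+hF$. It becomes
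$$
(\psi-z)\Bigl(1-\frac{FQ'}{1-Q}\Bigr)+F\psi'-hF^2\varepsilon=0 .
$$
Put $d=w-\zeta$ and $\beta=\delta+U/k\le5/k$. Note that $h|f|^2/y\le\eta/k$. We divide the equation by $\psi'(\zeta)$ and use Lemma \ref{lem:stab} and Cauchy's estimate. For $|d|\le\eta/8$ it takes the form
\begin{equation}
\label{eq:rouche}
d+f-hf^2\chi(\zeta)/y+O(|d|^2/\eta+\beta|d|)=0 ,
\end{equation}
where $|f-hf^2\chi(\zeta)/y|\le\eta\beta$. If $k_0$ is large, Rouch\'e's theorem gives a root in $|d|<2\eta\beta$. This root must be $\widehat\zeta-\zeta$, and there the remainder in (\ref{eq:rouche}) is $O(\eta\beta^2)$. By (\ref{eq:ward}) and $F'=F^2G'$,
\begin{align*}
\Delta&=y\{G(\widehat\zeta)-G(\zeta)+(FG')(\widehat\zeta)\}+\psi'(\zeta)\chi(\widehat\zeta)\\
&=yG'(\zeta)(d+f)+\psi'(\zeta)\chi(\zeta)+O(k\beta^2)\\
&=\{hF'(\zeta)+\psi'(\zeta)\}\chi(\zeta)+O(k\beta^2)
=\chi(\zeta)+O(\omega+U^2).
\end{align*}
Since $\omega\le1$ and $U\le4$, the lemma follows from (\ref{eq:chi}).
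\hfill\qed

\bigskip
Let $G_j(z)=\tr(\hh_j-z)^{-1}$, and let $g_j(z)=g(z;\tth,j)$ be its non-random prediction.

\begin{lem}
\label{lem:local}
For all $n\ge0$, $z\in\cp$ and $q\ge1$, we have $\|G_n(z)-g_n(z)\|_q\le Cq/\im z$.
\end{lem}
\proof
Put $X(z)=y|G_n(z)-g_n(z)|$ and $k(z)=y\im g_n(z)$. Let $s\ge k_0$, and suppose first that $k(z)\ge2s$. The sequence $g^{(j)}=g(z;\hh_j,n-j)$, $0\le j\le n$, leads from $g_n(z)$ to $G_n(z)$. Stop it as soon as $y|g^{(j)}-g^{(0)}|>s$. Before that time
$$
|g^{(j)}-g^{(0)}|\le\tfrac12\im g^{(0)}\le\tfrac12|1-g^{(0)}| .
$$
Hence Lemma \ref{lem:step} applies, and $\im f/y$ stays within a bounded factor of its initial value, say $a$. By (\ref{eq:basic}), the sum of the $\omega$'s is at most
$$
C\sum_{h\ge1}\frac a{(1+ha)^2}\le C .
$$
Thus the stopped sequence $y(g^{(j)}-g^{(0)})$ is within $C$ of a martingale whose increments and total conditional variance are bounded by $C$. For a real martingale of this kind, the inequality of Freedman (1975) bounds the probability of a deviation $s$ by $2\exp\{-s^2/(2C+2Cs)\}$. Applying it to the real and imaginary parts, we get $P(X(z)>s)\le Ce^{-cs}$.

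Now suppose that $k(z)<2s$. If $2s\ge p$, then $X(z)\le2p\le4s$. Otherwise there is a point $z_1$ vertically above $z$ with $k(z_1)=2s$. Write $y_1=\im z_1$. Since $y/|b-z|\le y_1/|b-z_1|$ for real $b$, every Stieltjes transform satisfies $y|S(z)-S(z_1)|\le y_1\im S(z_1)$. Therefore $X(z)\le2X(z_1)+2k(z_1)$. In every case $P(X(z)>6s)\le Ce^{-cs}$, which proves the lemma.
\hfill\qed

\bigskip
We shall use three known inequalities, valid for $q\ge2$.
\begin{enumerate}
\item[(a)] (Hanson--Wright.) For $\xx\sim N_p(\bm0,\bm I)$ and a complex symmetric $\bm A$ with Frobenius norm $|\bm A|_F$ and operator norm $|\bm A|$, we have $\|\xx^\top\bm A\xx-\tr\bm A\|_q\le C(\sqrt q\,|\bm A|_F+q|\bm A|)$.
\item[(b)] (Rio (2009).) Real martingale differences satisfy $\|\sum d_j\|_q^2\le(q-1)\sum\|d_j\|_q^2$.
\item[(c)] (Davis (1976).) A continuous martingale $Y$ starting at zero satisfies $\|Y_\infty\|_q\le C\sqrt q\,\|\langle Y\rangle_\infty^{1/2}\|_q$.
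\end{enumerate}

\noindent{\bf Proof of Theorem \ref{th:main}.}\quad
Write $M$, $K$ and $u$ for the values at $t=1$. Fix $q\ge2$, and let $O_q(a)$ denote a variable whose $L^q$ norm is at most $Ca$. It suffices to construct $Z$, possibly depending on $q$, with $\mathcal E=O_q(q)$. Indeed, the quantile coupling of two distributions on the line minimizes all the $L^q$ distances at once, and the bounds $\|\mathcal E\|_q\le Cq$ give (\ref{eq:main}). If $p\le4q$, any $Z$ will do, because $|N-M|\le p$ and $K\le2p$. So we assume $p>4q$.

\medskip
\noindent{\it Step 1. Choice of a point off the real axis.}\quad
In this step $\hh=\tth$, $h=n$ and $z=iy$. The point $\zeta$ satisfies $(\zeta-iy)(1-G_0(\zeta))=n$. Hence, as $y\to0$, it stays bounded, and each of its limit points $x$ satisfies $\varphi(x)=1$ and $\psi'(x)=-x^2\varphi'(x)/n$. Since $\re\psi'(\zeta)>0$, (\ref{eq:root}) shows that $\zeta\to u$. It follows that $1-g\to n/u$, $k\to0$ and
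$$
\widetilde K:=\eta\im g\,|\psi'(\zeta)|\to K .
$$
We have $|d\zeta/dy|=1/|\psi'(\zeta)|$. Thus Lemma \ref{lem:stab} and (\ref{eq:ward}) give
$$
\widetilde K\ge k,\qquad
\Bigl|\frac{d\widetilde K}{dy}\Bigr|\le C\im g,\qquad
\frac{dk}{dy}\ge\Bigl(1-\frac k{\widetilde K}\Bigr)\im g .
$$
The function $k$ increases from $0$ to $p$, and $|d\widetilde K|\le C\,dk$ wherever $\widetilde K>2k$. Integrating the derivative of $\max(\widetilde K-2k,0)$, we find $|\widetilde K-K|\le Ck$. From now on we fix $y$ so that $k=4q$. Then
\begin{equation}
\label{eq:varK}
\log\frac{\eta|\psi'(\zeta)|}y=\log\frac{\widetilde K}k=\log(1+K)+O(q).
\end{equation}

\medskip
\noindent{\it Step 2. Reduction to a log-determinant.}\quad
Taking arguments in $[-\pi,0]$, define
$$
\Lambda(z)=\tr\log(\tth-\zeta)+n\{fg+\log(1-g)\}.
$$
From $\zeta=z+nf$ and $f=1/(1-g)$ we obtain $\Lambda'(z)=-g_n(z)$. By (\ref{eq:M}), $\im\Lambda(is)\to-\pi M$ as $s\downarrow0$. Similarly $\tr\log(\hh_n-z)$ has the derivative $-G_n(z)$, and its imaginary part tends to $-\pi N$, since $\hh_n$ is almost surely nonsingular. The inequality
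$$
\Bigl|\arctan\frac yb-\frac{yb}{b^2+y^2}\Bigr|\le\frac{Cy^2}{b^2+y^2}
$$
shows that $\int_0^y\re S(is)\,ds=y\re S(iy)+O(y\im S(iy))$ for every Stieltjes transform $S$. We apply this to $G_n$ and $g_n$ and use Lemma \ref{lem:local}. The result is
\begin{equation}
\label{eq:logdet}
\pi(N-M)=\im\{\Lambda(iy)-\tr\log(\hh_n-iy)\}+O_q(q).
\end{equation}

\medskip
\noindent{\it Step 3. Expansion along a characteristic.}\quad
The numbers $g$, $f$ and $\zeta$ remain those of Step 1. Put
$$
z_j=iy+(n-j)f,\qquad \eta_j=\im z_j,\qquad \kappa_j=\eta_j\im g,\qquad \delta_j=|f|/\eta_j .
$$
Then $z_0=\zeta$, $g_j(z_j)=g$, $\kappa_j\ge4q$, $\delta_j\le1/\kappa_j$ and $\kappa_j-\kappa_{j+1}=\kappa_j^2\delta_j^2$. All the sums below run over $0\le j<n$. Comparison with integrals over $\kappa$ gives
\begin{equation}
\label{eq:sums}
\sum\delta_j^2\le\frac1q,\qquad \sum\sqrt{\kappa_j}\,\delta_j^2\le\frac1{\sqrt q}.
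\end{equation}
Let $\alpha_j=f^2g_j'(z_j)=F'(\zeta)/(1-jF'(\zeta))$. We have $|\alpha_j|\le\kappa_j\delta_j^2\le\delta_j$ and
$$
1-\alpha_j=\frac{1-(j+1)F'(\zeta)}{1-jF'(\zeta)},\qquad
1-\kappa_j\delta_j^2=\frac{\eta_{j+1}}{\eta_j}.
$$
The numbers $1-jF'(\zeta)$, $0\le j\le n$, have positive real parts. Taking principal logarithms and summing, we get from (\ref{eq:varK})
\begin{equation}
\label{eq:alpha}
\sum\im\alpha_j=O(1),\qquad
\sum(\kappa_j\delta_j^2-\re\alpha_j)=\log(1+K)+O(q).
\end{equation}

Define
$$
\rr_j=f(\hh_j-z_{j+1})^{-1},\qquad
\xi_j=\xx_{j+1}^\top\rr_j\xx_{j+1}-\tr\rr_j,\qquad
b_j=\tr\rr_j-fg .
$$
Let $Y_j=1+\eta_j\max|G_j(w)-g_j(w)|$, the maximum being over $|w-z_j|\le\eta_j/4$. By Lemma \ref{lem:local} and Cauchy's formula, $\|Y_j\|_{3q}\le Cq$. Since $|z_{j+1}-z_j|\le\eta_j/8$, Cauchy's estimate and (\ref{eq:ward}) yield
\begin{equation}
\label{eq:traces}
b_j=O(\delta_jY_j),\qquad
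\tr\rr_j^2=\alpha_j+O(\delta_j^2Y_j),\qquad
|\rr_j|_F^2=\kappa_j\delta_j^2+O(\delta_j^2Y_j),
\end{equation}
where we used $|\rr_j|_F^2=|f|^2\im G_j(z_{j+1})/\eta_{j+1}$. In the same way
$$
\int_{z_{j+1}}^{z_j}G_j(w)\,dw=fg+b_j+\alpha_j/2+O(\delta_j^2Y_j).
$$
As $|\rr_j|\le2\delta_j$, inequality (a) gives $\|\xi_j\|_{3q}\le C\delta_j\sqrt{q\kappa_j}$.

Let $L_j=\im\tr\log(\hh_j-z_j)$. By the formula for the determinant of a rank one perturbation,
$$
L_{j+1}-L_j=\im\Bigl\{\int_{z_{j+1}}^{z_j}G_j(w)\,dw+\log(1-g)+\log(1-\xi_j-b_j)\Bigr\}.
$$
The last logarithm is the principal one. To see this, scale $\xx_{j+1}$ continuously from zero, and note that $1-g$ and $(1-g)(1-\xi_j-b_j)$ both have their arguments in $(-\pi,0]$. We use $|\im\{\log(1-v)+v+v^2/2\}|\le C|v|^3$, which holds for all $v\ne1$. We also use $E_j\xi_j^2=2\tr\rr_j^2$, where $E_j$ is the expectation given $\xx_1,\ldots,\xx_j$. This gives
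\begin{align*}
L_{j+1}-L_j={}&\im\Bigl\{fg+\log(1-g)-\xi_j-\frac{\alpha_j}2-\frac{\xi_j^2-E_j\xi_j^2}2\Bigr\}\\
&+O(\delta_j^2Y_j+|b_j|^2+|b_j\xi_j|+|b_j|^3+|\xi_j|^3).
\end{align*}
The remainder is $O_q(q^{3/2}\sqrt{\kappa_j}\,\delta_j^2)$, so its sum is $O_q(q)$ by (\ref{eq:sums}). The martingale differences $\xi_j^2-E_j\xi_j^2$ are $O_q(q\delta_j)$, so their sum is $O_q(q)$ by (b) and (\ref{eq:sums}). Together with (\ref{eq:logdet}) and (\ref{eq:alpha}), this proves
\begin{equation}
\label{eq:mart}
\pi(N-M)=\sum\im\xi_j+O_q(q).
\end{equation}

\medskip
\noindent{\it Step 4. Construction of $Z$.}\quad
Let $\bm C_j=\im\rr_j$, and write $\xx_{j+1}=\bm B_j(1)$ with independent Brownian motions $\bm B_j$. Then $\im\xi_j=2\int_0^1\bm B_j^\top\bm C_j\,d\bm B_j$. Hence the sum in (\ref{eq:mart}) is the terminal value of a continuous martingale with the quadratic variation
$$
V=\sum V_j,\qquad V_j=4\int_0^1|\bm C_j\bm B_j(s)|^2ds .
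$$
We have $E_jV_j=2\tr\bm C_j^2=|\rr_j|_F^2-\re\tr\rr_j^2$ and $\|V_j\|_q\le Cq\kappa_j\delta_j^2\le Cq\delta_j$. By (b), (\ref{eq:sums}), (\ref{eq:alpha}) and (\ref{eq:traces}),
$$
V=v+O_q(q),\qquad v=\log(1+K).
$$
By the time change theorem, $\sum\im\xi_j=B(V)$ for a standard Brownian motion $B$, relative to whose filtration $V$ is a stopping time. The difference $B(V)-B(v)$ is a stochastic integral with the quadratic variation $|V-v|$. By (c) it is $O_q(q)$. We finish the proof by writing $B(v)=\sqrt v\,Z$.
\hfill\qed

\section{Separation and Inference}
\label{sec:three}
We now turn to the three problems mentioned in Section \ref{sec:intro}.

\subsection{Exact Separation of Two Blocks}
\label{subsec:sep}
Theorem \ref{th:main} leaves a bounded error. We show that the error disappears when two blocks of population eigenvalues are sufficiently dispersed. Let $0\le m\le p$, and choose a cut-off $\tau$ with $\lambda_m>\tau>\lambda_{m+1}$. Here $\lambda_0=l_0=\infty$ and $\lambda_{p+1}=l_{p+1}=0$. Put $n_1=n-1$ and
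$$
\rho_j=\frac{\lambda_j}{\tau-\lambda_j},\qquad
T_a=\sum_{j=1}^p\rho_j^2(1+\rho_j)^a\quad(a=0,1,2),\qquad
A=n_1-T_0 .
$$
When $A>0$, define
\begin{equation}
\label{eq:tJ}
t=\tau\Bigl(n_1+\sum_{j=1}^p\rho_j\Bigr),\qquad
J=\frac1A+\frac{T_2}{A^2}+\frac{T_1^2}{A^3}.
\end{equation}
Since $\rho_j(1+\rho_j)>0$, we have $t\ge\tau A>0$.

\begin{theorem}
\label{th:sep}
There are absolute constants $C,c>0$ such that, whenever $A>0$,
$$
P(l_{m+1}<t<l_m)\ge1-C\exp(-c/\sqrt J\,).
$$
\end{theorem}

For $0<m<p$ we may choose $\tau$ to maximize $A$. Then $T_1=0$, and the probability of failure is at most $C\exp(-cA/\sqrt{A+T_2})$. If the two blocks are constant, with the values $\alpha>\beta$, this maximum is
$$
A=n-1-\frac{\{m^{1/3}+(p-m)^{1/3}(\beta/\alpha)^{2/3}\}^3}{(1-\beta/\alpha)^2}.
$$
In the following examples $p/n$ converges to a positive limit.
\begin{enumerate}
\item For $\s=\bm I$ and $m=0$, we have $J\to0$ as soon as $t$ exceeds the upper edge by more than the order $n^{1/3}$. This is the Tracy--Widom scale (Johnstone (2001)), so the condition cannot be weakened.
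\item Let $\lambda_1=1+\sqrt{p/n}+d$ with $0<d\le1$, and let the other eigenvalues be 1. With $\tau=\lambda_1-d/2$ we have $J\to0$ as soon as $nd^3\to\infty$. This is the boundary of the critical window (Baik et al.\ (2005), Bloemendal and Vir\'ag (2013)).
\item For two constant blocks with sizes proportional to $n$, we have $J\to0$ as soon as $A/\sqrt n\to\infty$. This is the scale of the cusp transition known for complex data (Hachem et al.\ (2016)).
\end{enumerate}
We do not prove a general converse. When $p>n$, the gap between zero and the smallest positive eigenvalue is covered by Theorem \ref{th:main} only.

For the proof we fix $t$ and let $\theta=(\theta_1,\ldots,\theta_p)$ vary. Write $\partial_j=\partial/\partial\theta_j$ and
$$
\opa=\sum_{i=1}^p\opa_i,\qquad
\opa_i=2\theta_i\partial_i^2+(2-n+t\theta_i)\partial_i
+\sum_{j\ne i}\frac{\theta_j\partial_j-\theta_i\partial_i}{\theta_j-\theta_i}.
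$$
For the largest eigenvalue the next lemma is the system of Muirhead (1970), which is used for computation by Hashiguchi et al.\ (2013). We include a proof for the general case.

\begin{lem}
\label{lem:pde}
The smooth symmetric function $\Psi(\theta)=P(N(t)\ne m)$ satisfies $\opa_i\Psi=0$ for every $i$.
\end{lem}
\proof
Write $\sss=\bm X^\top\bm X$, where $\bm X$ has independent columns $\bm y_j\sim N_n(\bm0,\lambda_j\bm I)$. Let $I$ be the indicator of $N(t)\ne m$, and let $\bm D=t\bm I-\bm X\bm X^\top$. Along the vector field $\dot{\bm y}_i=\bm D\bm y_i$ we have $\dot{\bm D}=-\bm D\bm y_i\bm y_i^\top-\bm y_i\bm y_i^\top\bm D$. So the inertia of $\bm D$, and hence $I$, is preserved. Integration by parts gives
$$
E\Bigl[I\Bigl\{nt-(n+2)s_{ii}-\sum_{j\ne i}s_{jj}
-\theta_i\Bigl(ts_{ii}-s_{ii}^2-\sum_{j\ne i}s_{ij}^2\Bigr)\Bigr\}\Bigr]=0 .
$$
The field $\dot{\bm y}_i=s_{ij}\bm y_j$, $\dot{\bm y}_j=-s_{ij}\bm y_i$ also preserves $I$. It gives
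$$
(\theta_j-\theta_i)E[Is_{ij}^2]=E[I(s_{ii}-s_{jj})].
$$
We eliminate $E[Is_{ij}^2]$ and substitute $E[Is_{jj}^a]=(n/\theta_j-2\partial_j)^a\Psi$, $a=1,2$. The result is $2\opa_i\Psi=0$.
\hfill\qed

\bigskip
Put
$$
s(x)=\frac{n_1}x+\sum_j\frac1{\theta_j-x}-t .
$$
In this subsection $u$ denotes $1/\tau$. By (\ref{eq:tJ}) it is a simple zero of $s$, so that $\tau$ and $J$ are locally smooth functions of $\theta$.

\begin{lem}
\label{lem:barrier}
There are absolute constants $J_*,c>0$ such that $\opa\exp(-c/\sqrt J)<0$ wherever $A>0$ and $J\le J_*$.
\end{lem}
\proof
Let $s_a$ be the coefficient of $(x-u)^a$ in $s$. For $a\ge2$ put
$$
P_a=u^as_{a-1}=\sum_j\rho_j^a-(-1)^an_1 .
$$
Then $P_2=-A$, $P_3=A+T_1$, $P_4=T_2-2T_1-A$, and
\begin{equation}
\label{eq:Jjet}
J=\frac{P_4}{A^2}+\frac{P_3^2}{A^3}+\frac1A=\frac{s_3}{s_1^2}-\frac{s_2^2}{s_1^3}-\frac1{u^2s_1}.
\end{equation}
Thus $J$ is a functional of $s$. Let $\dot J[v]$ and $\ddot J[v]$ be its first two derivatives along $s+\sigma v$ at $\sigma=0$, the zero $u$ moving with $\sigma$.

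With $r_i=1/(\theta_i-x)$, direct calculation gives
$$
\opa_i\sum_j\log|\theta_j-x|=t-\theta_ir_i^2-xr_is(x).
$$
Differentiating in $x$ and summing over $i$, we obtain $\opa s=v^{(1)}+v^{(2)}$, where
$$
v^{(1)}=\{(tx-n_1)s+xs^2\}',\qquad v^{(2)}=2\sum_i\theta_ir_i^3 .
$$
By the chain rule,
\begin{equation}
\label{eq:chain}
\opa J=\dot J[v^{(1)}]+\dot J[v^{(2)}]+2\sum_i\theta_i\ddot J[-r_i^2],\qquad
\partial_iJ=\dot J[-r_i^2].
\end{equation}
By a change of scale we may assume $u=1$ at the point considered. Then $r_i(1)=\rho_i$ and $\theta_i=1+1/\rho_i$. Put
$$
R=\frac{T_0+T_2}A+\frac{T_1^2}{A^2}>0 .
$$
Since $|T_1|\le(T_0+T_2)/2$, we have
\begin{equation}
\label{eq:R}
|T_1|\le AR,\qquad \sum_i\theta_i\rho_i^4=T_2-T_1\le2AR .
\end{equation}

The first term in (\ref{eq:chain}) is the main one. If $v$ has the Taylor coefficients $v_a$ at $u$, then $\dot u=v_0/A$ and $\dot s_a=v_a+(a+1)s_{a+1}\dot u$. For $v=v^{(1)}$ this gives $\dot u=n_1-t$ and
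\begin{gather*}
\dot A=2A(n_1-A),\qquad \dot P_3=3n_1P_3-6AP_3+3A^2,\\
\dot P_4=4n_1P_4+4P_3^2-8AP_4-8AP_3 .
\end{gather*}
Substituting in (\ref{eq:Jjet}), we find
\begin{equation}
\label{eq:drift}
\dot J[v^{(1)}]=-\frac{2(T_0-T_1+2T_2)}A-\frac{2T_1^2}{A^2}\le-R .
\end{equation}

We show that the other terms are small compared with $R$. Let $\epsilon=J^{1/4}\le1$ and $L=\epsilon\sqrt A$. Then $L^4=A+T_2+T_1^2/A\ge1$, and hence $|\rho_j|\le CL$. We write $P_a=\sum_j\rho_j^2\{\rho_j^{a-2}-(-1)^a\}-(-1)^aA$ and expand the braces to the first order at $\rho_j=-1$. This gives
\begin{equation}
\label{eq:P}
|P_a|\le C(A+|T_1|+L^{a-4}T_2)\le CL^a,\qquad a=4,5,6 .
\end{equation}
Normalize the coefficients by $\bar s_a=s_aA^{-(a+1)/2}$ and $\bar v_a=v_aA^{-(a+1)/2}$, with $A$ frozen at its present value. Then $\bar s_1=-1$, $\bar s_2=O(\epsilon^2)$, $\bar s_a=O(\epsilon^{a+1})$ for $a=3,4,5$, and
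$$
J=\frac{\bar s_3}{\bar s_1^2}-\frac{\bar s_2^2}{\bar s_1^3}-\frac1{Au^2\bar s_1},\qquad
\sqrt A\,\dot u=\bar v_0,\qquad
\dot{\bar s}_a=\bar v_a+(a+1)\bar s_{a+1}\bar v_0 .
$$
Therefore
\begin{equation}
\label{eq:first}
|\dot J[v]|\le C\{|\bar v_3|+\epsilon^2|\bar v_2|+\epsilon^4|\bar v_1|
+(|\bar s_4|+J|\bar s_2|+JA^{-1/2})|\bar v_0|\}.
\end{equation}

For $v=v^{(2)}$ we have $v_a=(a+1)(a+2)\sum_i\theta_i\rho_i^{a+3}$. Thus $\bar v_0=2T_1/\sqrt A$, and (\ref{eq:R}) gives $|\bar v_a|\le C\epsilon^{a-1}R$ for $a=1,2,3$. By (\ref{eq:P}), the last term in (\ref{eq:first}) is at most
$$
C\,\frac{|T_1|(A+|T_1|+LT_2)}{A^3}+CJ\Bigl(\frac{|T_1|}A+\frac{T_1^2}{A^2}\Bigr)\le C\epsilon^3R .
$$
Hence $|\dot J[v^{(2)}]|\le C\epsilon^2R$.

For $v=-r_i^2$ we have $|\bar v_a|\le Cb\,\epsilon^a$ for $0\le a\le4$, where $b=\rho_i^2/\sqrt A$. Hence $\dot{\bar s}_a=O(b\epsilon^a)$ for $a=1,2,3$, and $\dot J=O(b\epsilon^3)$. Differentiating once more, we get $\sqrt A\,\ddot u=2\bar v_1\bar v_0+2\bar s_2\bar v_0^2=O(b^2\epsilon)$ and, for $a=1,2,3$,
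$$
\ddot{\bar s}_a=(a+1)\{2\bar v_{a+1}\bar v_0+(a+2)\bar s_{a+2}\bar v_0^2+\bar s_{a+1}\sqrt A\,\ddot u\}=O(b^2\epsilon^{a+1}).
$$
It follows that $\ddot J=O(b^2\epsilon^4)$.

We collect these bounds with (\ref{eq:chain}), (\ref{eq:R}) and (\ref{eq:drift}). If $J_*$ is small,
$$
\opa J\le-R/2,\qquad \Gamma:=2\sum_i\theta_i(\partial_iJ)^2\le CJ^{3/2}R .
$$
Therefore, for a sufficiently small $c$,
$$
e^{c/\sqrt J}\,\opa e^{-c/\sqrt J}\le\frac c2J^{-3/2}\opa J+\frac{c^2}4J^{-3}\Gamma\le-\frac c8J^{-3/2}R<0 .
$$
These estimates extend by continuity to points where some $\theta_j$'s coincide.
\hfill\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th:sep}.}\quad
The case $J>J_*$ is covered by enlarging $C$. With $t$ fixed we take the $\rho_j$'s as coordinates, through $\tau=t/(n_1+\sum\rho_j)$ and $\lambda_j=\tau\rho_j/(1+\rho_j)$. The set
$$
\Omega=\{\rho\in(-\infty,-1]^m\times[0,\infty)^{p-m}:\ A>0,\ J\le J_*\}
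$$
is compact, and $\tau$ is positive and continuous on it. The face $\rho_j=-1$ corresponds to $\lambda_j=\infty$, and the face $\rho_j=0$ to $\lambda_j=0$.

Consider a point of $\Omega$ at which $r$ of the $\lambda_j$'s are infinite. Note that $r\le T_0<n_1$. As we approach this point, $r$ sample eigenvalues diverge, and one sample eigenvalue tends to zero for each vanishing $\lambda_j$. The others converge in distribution to the eigenvalues of a Wishart matrix with $n-r$ degrees of freedom and the remaining $\lambda_j$'s. This is the infinite dispersion limit of Sheena and Takemura (2007, Theorem 1). In the form needed here it follows by taking the Schur complement of the diverging block in $\sss-t\bm I$. Thus $\Psi$ extends continuously to $\Omega$. On each face it is the function $\Psi$ of a reduced problem, with $n-r$ and $m-r$ in place of $n$ and $m$. The quantities $A$, $T_1$, $T_2$ and $t$ of the reduced problem agree with the original ones.

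Let
$$
B=\exp(c/\sqrt{J_*}-c/\sqrt J\,),
$$
and suppose that $\Psi-B$ has a positive maximum on $\Omega$. At the maximum $J<J_*$, because $\Psi\le1$. At least one $\lambda_j$ is finite and positive there, because otherwise $\Psi=0$. Passing to the reduced problem, we may therefore assume that the maximum is at an interior point. There the gradient of $\Psi-B$ vanishes and its Hessian is negative semidefinite. If $\theta_i=\theta_j$, then by symmetry the corresponding quotient in $\opa_i$ becomes $\partial_i+\theta_i(\partial_i-\partial_j)^2/2$. Hence in every case $\opa(\Psi-B)\le0$ at the maximum. This contradicts Lemmas \ref{lem:pde} and \ref{lem:barrier}. Thus $\Psi\le B$ on $\Omega$. Since $t$ is almost surely not an eigenvalue, the theorem follows.
\hfill\qed

\subsection{Normal Approximation}
\label{subsec:clt}
In this subsection $n$, $p$, $\s$, $t$ and $m$ vary along an arbitrary sequence.

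\begin{theorem}
\label{th:clt}
\begin{enumerate}
\item[(i)] $N(t)$ is asymptotically normal under some centering and scaling if and only if $K(t)\to\infty$. In that case
$$
\frac{\pi\{N(t)-M(t)\}}{\sqrt{\log K(t)}}\dlim N(0,1).
$$
\item[(ii)] If $M(t_m)=m$ and $K(t_m)\to\infty$, then
$$
\frac{\pi\{M(l_m)-m\}}{\sqrt{\log K(t_m)}}\dlim N(0,1).
$$
\end{enumerate}
\end{theorem}
\proof
The sufficiency in (i) is immediate from Theorem \ref{th:main}. If $K(t)$ is bounded along a subsequence, then $N(t)-M(t)$ is tight along it. The integer-valued variable $N(t)$ then has an atom whose mass is bounded below, which excludes a continuous limit.

For (ii) we first show that
\begin{equation}
\label{eq:lip}
|K(t)-K(t')|\le C|M(t)-M(t')|,\qquad t,t'>0 .
\end{equation}
The function $K$ is continuous and vanishes where $u(t)$ is real. So it suffices to bound its derivative at a point where $\eta=\im u>0$, and by scaling we may take $t=1$. With $\hh=\tth$ and $h=n$ we have $\varphi(x)-1=-\psi(x)/(xF(x))$. At $x=u$ this gives
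$$
\frac{\varphi''}{\varphi'}=\frac{\psi''}{\psi'}-\frac2u-\frac{2F'}F=O(1/\eta),
$$
by (\ref{eq:ward}) and Lemma \ref{lem:stab} with $y\to0$. Since $du/dt=1/\varphi'(u)$, we get $|K'(t)|\le C\eta=C\pi|M'(t)|$. This proves (\ref{eq:lip}).

Put $\sigma=\sqrt{\log K(t_m)}/\pi$. Since $0\le N(t_m)\le\min(n,p)$, part (i) shows that $m/\sigma$ and $(\min(n,p)-m)/\sigma$ diverge. Hence, for a fixed real $x$, there is eventually a level $t$ with $M(t)=m+x\sigma$. By (\ref{eq:lip}), $K(t)/K(t_m)\to1$. In particular $M$ is strictly decreasing at $t$, and
$$
P(M(l_m)<m+x\sigma)=P(l_m>t)=P(N(t)-M(t)\ge-x\sigma).
$$
By (i), the right-hand side converges to $P(Z\le x)$.
\hfill\qed

\subsection{Confidence Region for the Population Eigenvalues}
\label{subsec:region}
We write $M_{\bm\lambda}$ for $M$ in order to show its dependence on $\bm\lambda=(\lambda_1,\ldots,\lambda_p)$. Let $r=\min(n,p)$.

\begin{theorem}
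\label{th:region}
There is an absolute constant $C$ such that, for all $n$, $p$, $\s$ and $0<\gamma<1$, the region
$$
\Bigl\{\bm\lambda:\ \sup_{t>0}|N(t)-M_{\bm\lambda}(t)|\le C\log(2r/\gamma)\Bigr\}
$$
contains the true population eigenvalues with probability at least $1-\gamma$.
\end{theorem}
\proof
For the true $\bm\lambda$, choose levels $t_a$ with $M(t_a)=a-1/2$, $a=1,\ldots,r$. Both $N$ and $M$ are monotone with values in $[0,r]$. Hence
$$
\sup_{t>0}|N(t)-M(t)|\le1+\max_a|N(t_a)-M(t_a)| .
$$
By Theorem \ref{th:main} and $K\le2r$, we have $P(|N(t_a)-M(t_a)|>Cs)\le e^{-s}$ for $s\ge\log(2r)$. Take $s=\log(2r/\gamma)$ and sum over $a$.
\hfill\qed

\bigskip
The order $\log r$ cannot be improved. The case $\s=\bm I$, $n\to\infty$ gives the Gaussian orthogonal ensemble, for which the maximal deviation of the counting function is of the exact order $\log p$ (Bourgade et al.\ (2025)).

\end{document}
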